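# The Bandwidth of Certifiably Robust Collaborative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative inference, $M$ agents compress their raw data into embedded features, and a Fusion Center (FC) predicts a label from them. Certified defenses assume that the embedded features are still redundant. We determine how much compression this assumption can survive when the agents hold generic $D$-dimensional linear views of a Gaussian latent vector, with noise variance of order $1/M$. Without attacks, $O(\log M)$ bits per agent suffice for a linear label. With a fixed fraction of compromised agents, the requirement jumps to
$$\min\{D,\ M^{\log M/\log\Lambda}\}^{1+o(1)}$$
bits, for an explicit constant $\Lambda$. Below this threshold, no embeddings and no fusion rule beat a constant guess, for any label. Above it, every linear label can be predicted robustly. We also show that with $M^r$ bits per agent the number of tolerable agents is $M^{1-1/(r+O(1))}$. The lower bounds come from a concentration theorem for locally compressed views, which holds even though the raw views form an error-correcting code.

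## 1 Introduction

Collaborative inference lets many devices contribute to a prediction that none of them could make alone. Each sensor in an array, for example, may see only a weak trace of the quantity of interest. Because links are slow, each device sends the FC a short embedding rather than its raw data. Some devices may be disconnected, and others may be controlled by an attacker.

Liu et al. (2022) proposed CoPur, which defends such a system by recovering the clean embedded features. Its certificate requires those features to lie near a manifold whose points differ in many blocks. This extends the conditions used to correct errors in linear measurements (Candès & Tao, 2005; Stojnic et al., 2009).

Two premises meet here: the embeddings are short, and they are redundant. The raw data may be highly redundant, but each agent compresses alone, without knowing which others will fail. On the other hand, the FC needs only one label, so one might expect a little well-chosen redundancy to be cheap. We therefore ask: *How long must the embeddings be before any defense can work? For a given length, how many compromised agents can be tolerated?*

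We answer both questions for generic linear views, optimizing over all embeddings and all fusion rules.

**Technical Contributions**:

- We find the bandwidth threshold for robust prediction, with the sharp constant in the exponent (Theorems 2 and 3). When $D$ is polynomial in $M$, protecting one output bit takes $D^{1-o(1)}$ bits per agent, essentially as many as sending the raw data.
- We show that below the threshold the embedded features concentrate in Hamming distance, as independent features would (Theorem 2). This rules out all classifiers at once.
- We determine the tolerance at polynomial bandwidth, up to a bounded shift of $r$ in the exponent (Theorem 4).
- We show that even random missing features are expensive: each factor of $M$ in bandwidth reduces the squared error only by the factor $\Lambda$ (Theorem 1).

## 2 Robust collaborative inference with limited bandwidth

We give the system setting, the threat models, and the procedure that attains our upper bounds.

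### 2.1 Collaborative inference and system setting

There are $M$ agents, each with raw data of dimension $D\ge M$. Put $n=MD$ and $k=Rn$, where $R\in(0,1)$ is fixed. Agent $i$ observes
$$x_i=W_iz+\sigma\xi_i,\qquad z\sim N(0,I_k),\quad \xi_i\sim N(0,I_D),$$
with $z,\xi_1,\dots,\xi_M$ independent and $\sigma>0$. The matrix $W=[W_1;\dots;W_M]$ has independent $N(0,1/n)$ entries and is known to everyone. The raw data thus lie near the subspace $V=\mathrm{Range}(W)$. We write $\nu=M\sigma^2$.

A *$b$-bit system* consists of arbitrary measurable embeddings $h_i=f_i(x_i)\in\{0,1\}^b$ and an arbitrary fusion rule. Both may depend on $W$ and on the task, and neither has a computational limit.

Limits are taken as $M\to\infty$, and logarithms are natural. "For typical $W$" means with probability $1-o(1)$ over $W$.

### 2.2 Threat model

Fix $0<\beta<1-R$. In this range, the noiseless views still determine $z$ after $\beta M$ agents are removed.

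**Random missing features.** Each agent is silent independently with probability $\beta$. The FC sees the set $S$ of silent agents and the features $h_{S^c}$.

**Combined attack.** An attacker who sees all the data silences up to $s$ agents and replaces the features of up to $q$ others. Unless stated otherwise, $2q+s=\lfloor\beta M\rfloor$. This covers threat models A ($s=0$), B ($q=0$) and C of Liu et al. (2022). The *robust accuracy* is the probability that the prediction is correct under every such attack. A *label* is any finite-valued measurable function of $(z,x)$, and a *linear label* is $\mathrm{sign}\langle a,z\rangle$ with $\|a\|=1$.

Define
$$\Lambda_\theta=\frac{(1-R)(1-\theta)}{R\theta},\qquad \Lambda=\Lambda_\beta>1,\qquad b_*=\min\{D,\ M^{\log M/\log\Lambda}\}.\tag{1}$$

### 2.3 Inference procedure

Let $P$ be the orthogonal projection onto $V$, and let $E_T$ be the coordinate projection onto the blocks in $T$. To predict $\langle a,z\rangle$, put $\ell=W(W^\top W)^{-1}a\in V$, so that $\langle\ell,Wz\rangle=\langle a,z\rangle$. Choose a polynomial $\Gamma$ of degree $m$ with $\Gamma(0)=1$, and let $\omega(t)=(1-\Gamma(t))/t$.

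**Embedding.** Let $U_i\subseteq\mathbb R^D$ be spanned by the $i$-th blocks of the vectors
$$PE_{j_1}PE_{j_2}\cdots PE_{j_l}\,\ell,\qquad 0\le l<m,\quad j_1,\dots,j_l\in[M].$$
Its dimension is at most $N=\min\{D,2M^{m-1}\}$. Agent $i$ projects $x_i$ onto $U_i$ and takes coordinates in an orthonormal basis. It clips them to $[-MN,MN]$ and rounds them to multiples of $1/(MN)$. This uses $O(N\log(MN))$ bits. Let $\tilde x_i\in U_i$ be the vector so described.

**Missing features.** For $S\subseteq[M]$, let $Q_S$ be the restriction of $PE_{S^c}$ to $V$, and set
$$u^S=E_{S^c}\,\omega(Q_S)\ell,\qquad \hat y_S=\langle u^S,\tilde x\rangle.\tag{2}$$
This estimate does not use the agents in $S$.

**Combined attack.** Let $S_0$ be the silent set. Call a set $T$ of at most $q$ agents *consistent* if $\mathrm{sign}\,\hat y_S$ is the same for all $S\supseteq S_0\cup T$ of size $2q+s$. The FC finds a consistent set and outputs its common sign. If there is none, it outputs $+1$.

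## 3 Theoretical analysis

We treat random missing features first, then the combined attack. All proofs are in Section A of the supplemental material.

### 3.1 Random missing features

If no agent can fail, the choice $\Gamma(t)=1-t$ gives squared error $O(\sigma^2+1/M)$ with $O(\log M)$ bits. Any fixed failure rate changes this.

**Theorem 1. (Error versus bandwidth)** Fix an integer $r\ge1$ and $\sigma\in(0,1]$, and let $D\ge M^{r+1}$. There are $c,C>0$, depending only on $R$ and $\beta$, such that the following hold for typical $W$ under random missing features.

1. For every square-integrable target $y(z)$, every system with $b\le M^r$ has $\mathbb E(\hat y-y)^2\ge c\Lambda^{-r}\,\mathrm{Var}\,y$.
2. For every linear target, some system with $b\le M^r$ has $\mathbb E(\hat y-y)^2\le C(\Lambda^{-r}+\sigma^2)\,\mathrm{Var}\,y$.

The proof is in Section A.5. Given any direction in $V$, we construct a random direction that depends on $S$ and has the given one as its mean. At each surviving agent, the random direction is spread over so many dimensions that a short embedding barely responds to it.

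### 3.2 Combined attack

**Theorem 2. (Compression destroys redundancy)** Fix $\varepsilon\in(0,1)$. For typical $W$, the following holds for every $\sigma>0$ and every system with
$$b\le \nu^2\,b_*^{1-\varepsilon}.$$
If $\mathcal A$ and $\mathcal A'$ are sets of feature vectors, and every member of $\mathcal A$ differs from every member of $\mathcal A'$ in at least $\beta M$ blocks, then
$$\Pr(h\in\mathcal A)\,\Pr(h\in\mathcal A')\le M^{-\varepsilon/5}.$$
Consequently, for every label $y$, the robust accuracy is at most $\max_j\Pr(y=j)+2M^{-\varepsilon/10}$.

The proof is in Section A.6. A robust nonconstant classifier would supply a target that can be estimated under random missing features with relative squared error $O(1/M)$. The inequality behind Theorem 1 then forces about $\log M/\log\Lambda$ factors of $M$ in bandwidth, unless $D$ is reached first.

**Theorem 3. (Robust prediction above the threshold)** Fix $\varepsilon\in(0,1)$. For typical $W$ and every linear label, the procedure of Section 2.3 can be run with $b\le b_*^{1+\varepsilon}$ and robust accuracy at least $1-C\sqrt\nu-o(1)$. Here $C$ depends only on $R$ and $\beta$.

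The proof is in Section A.7.

**Remark 1.** Take $\nu$ to be a small constant. The optimal robust accuracy for a linear label then rises from $1/2+o(1)$ to nearly one as $b$ passes $b_*^{1+o(1)}$. Smaller inverse-polynomial noise weakens the lower bound only by a polynomial factor, which leaves the exponent sharp whenever $D$ is superpolynomial. At larger noise, $\nu\to\infty$, no bandwidth suffices (Section A.6).

**Remark 2.** Theorem 2 applies to trained neural embeddings stored at finite precision, followed by any AutoEncoder, purifier or smoothed classifier. Below the threshold, a sound certificate for such a system can certify essentially only one class.

**Theorem 4. (Tolerance at polynomial bandwidth)** Fix an integer $r\ge3$ and $\nu>0$. Let $D\ge M^{r+3}$, $b=M^r$ and $s=0$. For typical $W$:

1. If $q\ge M^{1-1/(r+6)}$, every system has robust accuracy at most $\max_j\Pr(y=j)+o(1)$, for every label $y$.
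2. If $q=o(M^{1-1/(r-1)})$, every linear label can be predicted with robust accuracy at least $1-C\sqrt\nu-o(1)$, where $C$ depends only on $R$.

The proof is in Section A.8.

## 4 Related work and discussion

**Certified collaborative inference.** Liu et al. (2022) give sufficient conditions for recovery once the embeddings are fixed. Our results determine when robust embeddings exist. The consistency test in Section 2.3 follows the double-masking idea of PatchCleanser (Xiang et al., 2022), and the polynomials are those of Chebyshev iteration.

**Estimation under communication constraints.** Duchi et al. (2014) and Barnes et al. (2020) prove communication lower bounds for estimating high-dimensional parameters. The Fisher information trace bound in Section A.3 is due to Barnes et al., and our integration by parts is in the style of the van Trees inequality. A trace bound alone does not obstruct estimating one known functional, since an agent can spend all its bits on one direction. Lemma 2 is the new step: failures force the agent to cover many directions.

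**Distributed coding with failures.** Chen & Berger (2008) study source coding with failing encoders, and Kosut & Tong (2008) study Byzantine sensors. Cai et al. (2026) survey Byzantine models, including function computation. Sun (2026) studies rates for generic distributed linear computation. Alrabiah & Guruswami (2019) prove an exponential dimension bound for linear repair of storage codes, a related phenomenon. We know of no earlier superpolynomial bandwidth bound for robustly predicting one label from generic views.

**Concentration and adversarial examples.** Concentration of measure is known to preclude robust classification (Mahloujifar et al., 2019). Here the raw data are not concentrated in block Hamming distance, as Theorem 3 shows. Local compression is what creates the concentration.

**Limitations.** The lower bounds use positive sensor noise and a Gaussian latent vector. They do not cover data in which each agent can already recognize the class. The consistency search takes exponential time, so Theorem 3 concerns bandwidth rather than computation.

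## 5 Conclusions

For generic linear views, robustness to a fixed fraction of agents raises the cost of one label from $O(\log M)$ bits per agent to $b_*^{1+o(1)}$. Redundancy in the raw data does not survive local compression below that threshold. Two open problems are to treat exactly noiseless views and to find an efficient fusion rule at the threshold.

# Supplemental Material

## A Additional theoretical results and proofs

Throughout, $M$ is sufficiently large. In Sections A.1–A.3, the constants $c,C$ depend only on $R$.

### A.1 Expansion of a generic feature subspace

We use two standard facts. First, for typical $W$, all singular values lie in $[(1-\sqrt R)/2,\,2]$ (Davidson & Szarek, 2001). Second, $P$ is a uniformly random rank-$k$ projection, so concentration on $SO(n)$ (Meckes, 2019, Ch. 5) gives
$$\Pr\big(|\varphi(P)-\mathbb E\varphi(P)|\ge t\big)\le2e^{-cnt^2}\tag{3}$$
whenever $\varphi$ is 1-Lipschitz in the Frobenius norm $\|\cdot\|_F$.

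Put $J=P-RI$, so that $\mathbb EJ=0$ and $\|J\|\le1$. Subscripts denote blocks. For a block-diagonal $\Sigma\succeq0$, define the block-diagonal matrix $\Phi(\Sigma)$ by
$$\Phi(\Sigma)_i=\sum_lJ_{il}\Sigma_lJ_{li}.$$
Note that $\mathrm{tr}\,\Phi(\Sigma)=\mathrm{tr}(J\Sigma J)\le\mathrm{tr}\,\Sigma$.

**Lemma 1.** Let $\eta=C_0\sqrt{\log M/M}$ for a large constant $C_0$. For typical $W$:

(a) $\|J_{TT}\|\le C\sqrt{|T|/M}$ for every $T\subseteq[M]$.

(b) For every block-diagonal $\Sigma\succeq0$ and every $j\ge1$,
$$\|\Phi^j(\Sigma)\|_F\le(2\eta)^j\|\Sigma\|_F+Cn^{-1/2}\,\mathrm{tr}\,\Sigma.$$

Part (b) is a quantum expander property (cf. Hastings, 2007). We prove it through a discrepancy bound, in the spirit of Friedman et al. (1989).

*Proof.* (a) There are at most $M^t\le e^{tD}$ sets of size $t$. For each, take a $1/4$-net of size at most $9^{tD}$ of the unit vectors supported on it. Apply (3) to $\langle v,Jv\rangle$ with deviation $\frac C2\sqrt{t/M}$, and take a union bound.

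(b) A block-diagonal projection of rank $a$ has one of at most $M^a$ lists of block ranks. For each list, its block-diagonal orthonormal frames lie in the operator-norm unit ball of a space of dimension $Da$. They therefore have a $1/(2M)$-net of size at most $(5M)^{Da}$. Hence the projections have a Frobenius net of radius $\sqrt a/M$ and size at most $(5M)^{2Da}$.

For fixed projections $\Pi,\Pi'$ of ranks $1\le a\le a'$, applying (3) entrywise gives $\mathbb E\|\Pi'J\Pi\|_F^2\le Caa'/n$. Now apply (3) to $\|\Pi'J\Pi\|_F$ with deviation $C\sqrt{a'\log M/M}$. For large $C$, a union bound covers all ranks and all pairs of net points. Passing from the nets to arbitrary projections costs $2\sqrt{a'}/M$. Thus
$$\|\Pi'J\Pi\|_F^2\le Caa'/n+\eta^2a'.$$
The left side is also at most $a$. So, for ranks in either order,
$$\|\Pi'J\Pi\|_F^2\le Caa'/n+\min(a,\eta^2a')+\min(a',\eta^2a).\tag{4}$$

Write $\Sigma=\int_0^\infty\Pi_s\,ds$, where $\Pi_s$ is the spectral projection onto eigenvalues above $s$ and has rank $a(s)$. Let $\lambda(u)$ be the measure of $\{s:a(s)>u\}$, so that $\int_0^\infty\lambda^2=\|\Sigma\|_F^2$. Use primes for a second block-diagonal matrix $\Sigma'\succeq0$. Then
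$$\iint\min(a(s),\eta^2a'(t))\,ds\,dt=\int_0^\infty\lambda(u)\lambda'(u/\eta^2)\,du\le\eta\|\Sigma\|_F\|\Sigma'\|_F.$$
Integrating (4) gives
$$\mathrm{tr}(\Sigma'\Phi(\Sigma))\le\frac Cn\,\mathrm{tr}\,\Sigma\ \mathrm{tr}\,\Sigma'+2\eta\|\Sigma\|_F\|\Sigma'\|_F.$$
Take $\Sigma'=\Phi(\Sigma)$ and use $\mathrm{tr}\,\Sigma'\le\sqrt n\|\Sigma'\|_F$. This proves the case $j=1$. The rest follows by iteration, since $\Phi$ does not increase the trace and $2\eta\le1/2$. ∎

From now on, $W$ satisfies Lemma 1 and the singular value bounds.

### A.2 Hiding a direction from the surviving agents

**Lemma 2.** Let $S$ contain each agent independently with probability $\theta\in(0,1)$, and let $1\le p\le\log^2M$ be an integer. There are linear maps $Z_S:V\to V$ such that, for every $v\in V$:

(a) $\mathbb EZ_Sv=v$.

(b) $\mathbb E\|Z_Sv\|^2\le C\sum_{j=0}^p\Lambda_\theta^j\,\|v\|^2$.

(c) The block-diagonal matrix $\Sigma(v)$ with blocks $\mathbb E[1_{i\notin S}(Z_Sv)_i(Z_Sv)_i^\top]$ satisfies
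$$\|\Sigma(v)\|_F\le(\Lambda_\theta\log^3M)^p\,(M^{-p/2}+n^{-1/2})\,\|v\|^2.$$

*Proof.* **Construction.** For $|T|\le p$, Lemma 1(a) gives $\|J_{TT}\|\le p\eta$, so $P_{TT}=RI+J_{TT}$ is invertible. Define $v^\emptyset=v$ and, recursively,
$$d^T=(v_i^{T\setminus i})_{i\in T},\qquad v^T=P_{\cdot T}P_{TT}^{-1}d^T\in V.$$
These vectors are linear in $v$, and
$$v_i^T=v_i^{T\setminus i}\quad\text{for }i\in T.\tag{5}$$

Let $\chi_i=1_{i\in S}/\theta-1$. These variables are independent, with mean zero and variance $\tau=(1-\theta)/\theta$. Put $\chi_T=\prod_{i\in T}\chi_i$ and
$$Z_Sv=\sum_{|T|\le p}\chi_Tv^T.$$
Part (a) is immediate. If $i\notin S$, then $\chi_i=-1$. By (5), the terms $T$ and $T\cup\{i\}$ then cancel in block $i$ whenever $i\notin T$ and $|T|<p$. Only the top degree remains:
$$(Z_Sv)_i=\sum_{|T|=p,\ i\notin T}\chi_Tv_i^T\qquad(i\notin S).\tag{6}$$

**Proof of (b).** Assume $\|v\|=1$. Define block-diagonal matrices $\Sigma^{(j)}$ and their traces by
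$$\Sigma_i^{(j)}=\sum_{|T|=j,\ i\notin T}v_i^T(v_i^T)^\top,\qquad e_j=\mathrm{tr}\,\Sigma^{(j)}.$$
By the definition of $d^T$,
$$\sum_{|T|=j+1,\ l\in T}d_l^T(d_l^T)^\top=\Sigma_l^{(j)},\qquad\sum_{|T|=j+1}\|d^T\|^2=e_j.\tag{7}$$
Also, $\|v^T\|^2=\langle d^T,P_{TT}^{-1}d^T\rangle\le\|d^T\|^2/(R-p\eta)$. Since $v^T$ equals $d^T$ on $T$,
$$\sum_{|T|=j+1}\|v^T\|^2\le\frac{e_j}{R-p\eta},\qquad e_{j+1}\le\Big(\frac1{R-p\eta}-1\Big)e_j.$$
As $p^2\eta\to0$, we get $e_j\le2((1-R)/R)^j$ for $j\le p$. Orthogonality gives $\mathbb E\|Z_Sv\|^2=\sum_T\tau^{|T|}\|v^T\|^2$. Since $\Lambda_\theta=\tau(1-R)/R$, this proves (b).

**Proof of (c).** By (6), $\Sigma(v)=(1-\theta)\tau^p\Sigma^{(p)}$. We use the identity
$$P_{TT}^{-1}=R^{-1}\sum_{t=0}^{p-1}(-J_{TT}/R)^t+P_{TT}^{-1}(-J_{TT}/R)^p.$$
For $i\notin T$ we have $P_{iT}=J_{iT}$, so
$$v_i^T=\sum_{t=1}^p\frac{(-1)^{t-1}}{R^t}\sum_{l_1,\dots,l_t\in T}J_{il_1}J_{l_1l_2}\cdots J_{l_{t-1}l_t}d_{l_t}^T+\zeta_i^T,$$
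where $\sum_{i\notin T}\|\zeta_i^T\|^2\le C(p\eta/R)^{2p}\|d^T\|^2$.

For positive weights $\mu_\alpha$ with sum at most one, Cauchy–Schwarz gives
$$\Big(\sum a_\alpha\Big)\Big(\sum a_\alpha\Big)^\top\preceq\sum\mu_\alpha^{-1}a_\alpha a_\alpha^\top.$$
Give weight $1/2$ to $\zeta_i^T$, and weight $2^{-t-1}p^{-t}$ to each term of length $t$. Sum over $|T|=j+1$. Every resulting term is positive semidefinite, so we may drop the restrictions $i\notin T$ and $l_1,\dots,l_{t-1}\in T$ in the main terms. By (7),
$$\Sigma^{(j+1)}\preceq2\sum_{t=1}^p(2p/R^2)^t\,\Phi^t(\Sigma^{(j)})+\Xi,$$
where $\Xi\succeq0$ and $\mathrm{tr}\,\Xi\le C(p\eta/R)^{2p}e_j$.

The Frobenius norm is monotone on positive semidefinite matrices. Lemma 1(b) and $e_j\le C^p$ therefore give
$$\|\Sigma^{(j+1)}\|_F\le Cp\eta\,\|\Sigma^{(j)}\|_F+(Cp)^pn^{-1/2}+(Cp\eta)^{2p}.$$
Since $\|\Sigma^{(0)}\|_F\le1$ and $Cp\eta\le1/2$,
$$\|\Sigma^{(p)}\|_F\le3(Cp\eta)^p+2(Cp)^pn^{-1/2}\le(C\log^{5/2}M)^p(M^{-p/2}+n^{-1/2}).$$
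Multiplying by $\tau^p\le(C\Lambda_\theta)^p$ proves (c). ∎

### A.3 A variance inequality for arbitrary embeddings

**Lemma 3.** Let $S,\theta,p$ be as in Lemma 2, with $S$ independent of the data. Take any $b$-bit embeddings and any real function $H=H(S,h_{S^c})$. Put $g_S(z)=\mathbb E[H\mid S,z]$. Every square-integrable $\phi(z)$ satisfies
$$\mathrm{Var}\,\phi\le\kappa_1\,\mathbb E(g_S-\phi)^2+\kappa_2\,\mathbb E\,\mathrm{Var}(H\mid S,z),$$
where
$$\kappa_1=C\sum_{j=0}^p\Lambda_\theta^j,\qquad\kappa_2=\frac{C\sqrt b}{\sigma^2}\,(\Lambda_\theta\log^3M)^p\,\big(M^{-(p-1)/2}+D^{-1/2}\big).$$

*Proof.* **Sensitivity of an embedding.** Fix $z$. Let $\bar\xi_i=\mathbb E[\xi_i\mid h_i,z]$, and let $K_i(z)$ be its covariance given $z$. Then $0\preceq K_i\preceq I$.

For an event $\mathcal E$, a unit vector $e$ and $t>0$, Jensen's inequality gives
$$\exp\big(t\,\mathbb E[\langle e,\xi_i\rangle\mid\mathcal E]\big)\le e^{t^2/2}/\Pr(\mathcal E).$$
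Hence $\|\mathbb E[\xi_i\mid\mathcal E]\|^2\le2\log(1/\Pr(\mathcal E))$. Averaging over the values of $h_i$ bounds $\mathrm{tr}\,K_i$ by twice their entropy, so $\mathrm{tr}\,K_i\le2b$. The block-diagonal matrix $K(z)$ therefore has $\|K(z)\|_F\le\sqrt{2Mb}$.

The function $H$ is bounded, so $g_S$ is smooth with bounded gradient. Differentiating the Gaussian density gives
$$\langle\nabla g_S(z),w\rangle=\sigma^{-1}\,\mathbb E\Big[H\sum_{i\notin S}\langle W_iw,\bar\xi_i\rangle\ \Big|\ S,z\Big].$$
Given $z$, the $\bar\xi_i$ are independent and centered. By Cauchy–Schwarz,
$$\langle\nabla g_S,w\rangle^2\le\sigma^{-2}\,\mathrm{Var}(H\mid S,z)\sum_{i\notin S}\langle W_iw,K_iW_iw\rangle.\tag{8}$$

**Test functions.** For a polynomial vector field $w$, write $\nabla^*w=\langle z,w\rangle-\mathrm{div}\,w$. Gaussian integration by parts gives
$$\mathbb E[g\,\nabla^*w]=\mathbb E\langle\nabla g,w\rangle,\qquad\mathbb E(\nabla^*w)^2\le\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2.\tag{9}$$

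Let $\psi$ be a polynomial of mean zero and variance one, with Hermite components $\psi_j$. Put $w=\sum_{j\ge1}\nabla\psi_j/j$. Then $\nabla^*w=\psi$, and
$$\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2=\sum_j\frac{j+j(j-1)}{j^2}\,\mathbb E\psi_j^2=1.$$

Define $w_S=W^+Z_SWw$ and $\psi_S=\nabla^*w_S$, where $W^+$ is the pseudoinverse. Lemma 2(a) gives $\mathbb E_S\psi_S=\psi$. Applying Lemma 2(b) to $Ww$ and to each of its partial derivatives, and using (9), gives $\mathbb E\psi_S^2\le\kappa_1/2$. Now
$$\mathbb E[\phi\psi]=\mathbb E[\phi\psi_S]=\mathbb E[(\phi-g_S)\psi_S]+\mathbb E\langle\nabla g_S,w_S\rangle.$$

We bound the last term by (8). For fixed $z$, the sum in (8) evaluated at $w_S$ has mean $\mathrm{tr}(K\,\Sigma(Ww))$ over $S$. By Lemma 2(c),
$$\sigma^{-2}\,\mathbb E\,\mathrm{tr}(K\,\Sigma(Ww))\le\sigma^{-2}\sqrt{2Mb}\ \mathbb E\|\Sigma(Ww)\|_F\le\kappa_2/2.$$
Two applications of Cauchy–Schwarz yield
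$$(\mathbb E[\phi\psi])^2\le\kappa_1\,\mathbb E(g_S-\phi)^2+\kappa_2\,\mathbb E\,\mathrm{Var}(H\mid S,z).$$
Polynomials are dense in Gaussian $L^2$, so the supremum of the left side over $\psi$ is $\mathrm{Var}\,\phi$. ∎

### A.4 Analysis of the inference procedure

**Lemma 4.** Let $\sigma\le1$ and $\|a\|=1$. Suppose that $Q_S\succeq c_0I$ and $\|\Gamma(Q_S)\|\le\rho\le2$ for all $|S|=t$. Then, on clean features, each such $S$ has
$$\mathbb E(\hat y_S-\langle a,z\rangle)^2\le C(\rho^2+\sigma^2+1/M).$$
If $t=2q+s$, the robust accuracy is at least $1-C\sqrt M(\rho+\sigma)-o(1)$. Here $C$ depends only on $R$ and $c_0$.

*Proof.* Expanding $\omega(Q_S)$ shows that $u_i^S\in U_i$. Also,
$$Pu^S=\ell-\Gamma(Q_S)\ell,\qquad\|u^S\|^2\le c_0^{-1}\|Q_S\omega(Q_S)\ell\|^2\le C.$$
Let $e$ be the error from clipping and rounding. There are at most $MN$ transmitted coordinates, each centered Gaussian with variance at most 5. Each has mean squared error $O((MN)^{-2})$, so $\mathbb E\|e\|^2\le C/M$. We have
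$$\hat y_S-\langle a,z\rangle=\big[-\langle\Gamma(Q_S)\ell,Wz\rangle+\sigma\langle u^S,\xi\rangle\big]+\langle u^S,e\rangle.$$
The bracket is centered Gaussian with variance at most $C(\rho^2+\sigma^2)$. This proves the first claim.

A union bound over at most $2^M$ sets shows that, with probability $1-o(1)$, all these errors are at most $C\sqrt M(\rho+\sigma)+M^{-1/4}$. The variable $\langle a,z\rangle$ is standard Gaussian. So all clean estimates have the correct sign, except with probability $C\sqrt M(\rho+\sigma)+o(1)$.

On that event, consider any attack, with corrupted set $T_0$. Every $S\supseteq S_0\cup T_0$ of size $t$ gives a clean estimate, so $T_0$ is consistent. For any consistent $T$, some $S$ of size $t$ contains $S_0\cup T_0\cup T$. The common sign of $T$ is therefore correct. ∎

**Lemma 5.** Let $t/M\to\beta$ and fix $1<\Lambda'<\Lambda$. For typical $W$ and every $m\ge1$, there is a polynomial $\Gamma$ of degree $m$ with $\Gamma(0)=1$ such that, for all $|S|=t$,
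$$\|\Gamma(Q_S)\|\le2(\Lambda')^{-(m-1)/2},\qquad Q_S\succeq c_0I.$$
Here $c_0>0$ depends only on $R$ and $\beta$.

*Proof.* Put
$$\lambda_\pm=\big(\sqrt{(1-R)(1-\beta)}\pm\sqrt{R\beta}\big)^2,$$
the edges of Wachter's (1980) law. We first show that, for any fixed $\delta>0$ and typical $W$, all the spectra lie in $[\lambda_--\delta,\lambda_++\delta]\cup\{1\}$.

Gordon's (1988) theorem says that a uniformly random subspace of codimension $d$ misses a closed set of unit vectors of Gaussian width $w<\sqrt d-1$, except with probability $3.5e^{-(\sqrt d-w-1)^2/18}$.

Let $U$ be a fixed subspace and $U'$ a uniformly random one, with relative dimensions tending to $\alpha$ and $\alpha'$, where $\alpha+\alpha'<1$. For $\gamma<\pi/2-\arcsin\sqrt\alpha$, the unit vectors within angle $\gamma$ of $U$ have width $\sqrt n\,(\sin(\arcsin\sqrt\alpha+\gamma)+o(1))$. Gordon's theorem thus applies to every fixed $\gamma<\pi/2-\arcsin\sqrt\alpha-\arcsin\sqrt{\alpha'}$. Except with probability $e^{-\Omega(n)}$, the two projections satisfy
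$$\|P_UP_{U'}\|^2\le\big(\sqrt{\alpha(1-\alpha')}+\sqrt{\alpha'(1-\alpha)}\big)^2+\delta.$$

We apply this bound as follows.

- The pair $V,\ \mathrm{Range}(E_S)$ gives the lower edge.
- If $R<\beta$, the pair $V,\ \mathrm{Range}(E_{S^c})$ gives the upper edge.
- If $R>\beta$, use $V^\perp,\ \mathrm{Range}(E_S)$ for the upper edge. Taking orthogonal complements of both subspaces preserves the nonzero principal angles.
- If $R=\beta$, then $\lambda_+=1$ and the upper edge is automatic.

Since $n\ge M^2$, a union bound covers all $S$.

Let $\Gamma(x)$ be $1-x$ times the degree-$(m-1)$ Chebyshev polynomial of $[\lambda_--\delta,\lambda_++\delta]$, normalized to equal 1 at zero. On an interval $[u,u']$ with $u>0$, that normalized polynomial has absolute value at most
$$2\left(\frac{\sqrt{u'}-\sqrt u}{\sqrt{u'}+\sqrt u}\right)^{m-1}.$$
As $\delta\to0$, the ratio tends to $\Lambda^{-1/2}$. Choose $\delta$ small enough and take $c_0=\lambda_-/2$. ∎

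### A.5 Proof of Theorem 1

For part 1, apply Lemma 3 with $H=\hat y$, $\phi=y$, $\theta=\beta$ and $p=r+2$. Then $\kappa_1\le C\Lambda^r$ and $\kappa_2\le M^{-1/2+o(1)}$. The claim follows from
$$\mathbb E(g_S-y)^2+\mathbb E\,\mathrm{Var}(\hat y\mid S,z)=\mathbb E(\hat y-y)^2.$$

For part 2, normalize $\mathrm{Var}\,y=1$. Use Lemma 5 with $m=r$, $t=\lceil\beta M+M^{2/3}\rceil$ and $(\Lambda')^r\ge\Lambda^r/2$. The embeddings use $O(M^{r-1}\log M)\le M^r$ bits. The FC enlarges the silent set to size $t$ and uses (2). If the silent set is already larger, which has probability $o(1)$, it outputs zero. Lemma 4 gives the bound. ∎

### A.6 Proof of Theorem 2

**A general bound.** Let $\mathcal A,\mathcal A'$ be nonempty sets at block Hamming distance at least $\Delta$. Take $S,\theta,p$ as in Lemma 3, with $\Delta\ge\theta M+2\sqrt M$. Define
$$H=\min_{h'\in\mathcal A}\#\{i\notin S:h_i\ne h_i'\},\qquad\phi(z)=\mathbb E[H\mid z].$$

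Changing one feature, or one agent's membership in $S$, changes $H$ by at most one. Given $z$, the features and the memberships are all independent. The Efron–Stein inequality gives
$$\mathrm{Var}(H\mid S,z)\le M,\qquad\mathbb E_S(g_S-\phi)^2\le\theta M.$$
By Lemma 3 and the law of total variance,
$$\mathrm{Var}\,H\le M[(\kappa_1+1)\theta+\kappa_2+1].$$

On $\{h\in\mathcal A\}$ we have $H=0$, and on $\{h\in\mathcal A'\}$ we have $H\ge\Delta-|S|$. By Chebyshev's inequality, $\Delta-|S|\ge(\Delta-\theta M)/2$ with probability at least $1/2$, independently of $h$. For every $t>0$, we also have $\mathrm{Var}\,H\ge t^2\Pr(H=0)\Pr(H\ge t)$. Therefore
$$\Pr(h\in\mathcal A)\Pr(h\in\mathcal A')\le\frac{8M[(\kappa_1+1)\theta+\kappa_2+1]}{(\Delta-\theta M)^2}.\tag{10}$$

**Choice of parameters.** Take $\Delta=\beta M$. Fix $\theta<\beta$ so close to $\beta$ that
$$(1-\varepsilon/2)\log\Lambda_\theta\le(1-\varepsilon/4)\log\Lambda.$$
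Let $L=\log b_*/\log M$, so that $1\le L\le\log M/\log\Lambda$. Choose $p=\lceil(1-\varepsilon/2)L\rceil+1$. Then $\kappa_1=O(M^{1-\varepsilon/4})$.

Since $p\le3L$, we have $(\Lambda_\theta\log^3M)^p=b_*^{o(1)}$. Both $M^{p-1}$ and $D$ are at least $b_*^{1-\varepsilon/2}$. Using $\sigma^{-2}=M/\nu$ and $\sqrt b\le\nu\,b_*^{(1-\varepsilon)/2}$, we get
$$\kappa_2\le M\,b_*^{-\varepsilon/4+o(1)}\le M^{1-\varepsilon/4+o(1)}.$$
The right side of (10) is therefore at most $\delta:=M^{-\varepsilon/5}$.

**Robust accuracy.** Let $\mathcal A_j$ be the set of feature vectors on which every attack leads to output $j$. Two vectors that differ in at most $2q+s$ blocks can be attacked into the same received word: silence up to $s$ of those blocks and alter at most $q$ in each vector. Different sets $\mathcal A_j$ are thus at distance at least $2q+s+1>\beta M$.

Put $a_j=\Pr(h\in\mathcal A_j)$ and $a=\sum_ja_j$, and let $a_{j_0}$ be the largest term. Split the labels into two groups uniformly at random, and apply the concentration bound to the two unions. Averaging gives
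$$4\delta\ge\sum_{j\ne j'}a_ja_{j'}\ge a(a-a_{j_0})\ge(a-a_{j_0})^2.$$
The robust accuracy is at most $\Pr(y=j_0)+a-a_{j_0}\le\Pr(y=j_0)+2\sqrt\delta$. ∎

For the last claim of Remark 1, use the same $H$ with $S=\emptyset$. Inequality (8) and $K_i\preceq I$ give $\|\nabla\phi\|^2\le4M/\sigma^2$. The Gaussian Poincaré inequality then gives $\mathrm{Var}\,H\le M+4M^2/\nu$ for every $b$. This is $o(M^2)$ when $\nu\to\infty$, and the rest of the argument is unchanged.

### A.7 Proof of Theorem 3

We may assume $\nu\le1$. Take $t=2q+s$ and $m=\lceil(1+\varepsilon/2)\log M/\log\Lambda\rceil$. In Lemma 5, choose $\Lambda'$ close enough to $\Lambda$ that $(\Lambda')^{m-1}\ge M^{1+\varepsilon/4}$. Then Lemma 4 applies with $\rho=o(M^{-1/2})$ and gives the stated accuracy.

Finally, $N=\min\{D,2M^{m-1}\}\le2b_*^{1+\varepsilon/2}$. Since $b_*\ge M$, the number of bits is $O(N\log(MN))\le b_*^{1+\varepsilon}$. ∎

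### A.8 Proof of Theorem 4

For part 1, use (10) with $p=r+4$, $\theta=M^{-1/(p+2)}$ and $\Delta=2\theta M\le2q$. Since $\Lambda_\theta\le C/\theta$,
$$\kappa_1=O(\theta^{-p}),\qquad\kappa_2\le\theta^{-p}M^{-1/2+o(1)}.$$
As $\theta^{p+2}M=1$, the right side of (10) is $O(\theta)+M^{-1/2+o(1)}=o(1)$. The robust accuracy argument of Section A.6 finishes the proof.

For part 2, let $|S|=2q$. On $V$ we have $Q_S=I-PE_S$. By Lemma 1(a), every eigenvalue of $Q_S$ either equals 1 or lies within $C\sqrt{q/M}$ of $1-R$. Choose
$$\Gamma(x)=(1-x)\Big(1-\frac x{1-R}\Big)^{r-1}.$$
Then $\|\Gamma(Q_S)\|^2\le(Cq/M)^{r-1}=o(1/M)$ and $Q_S\succeq\frac{1-R}2I$. The embeddings use $O(M^{r-1}\log M)\le M^r$ bits, and Lemma 4 gives the stated accuracy. ∎
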